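# Gaussian mean shift can change its clustering infinitely often

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian mean-shift clusters a data set by moving each point uphill on a kernel density estimate. Modes vanish as the kernel width grows, and the cluster of a vanishing mode is usually pictured as joining one of its neighbours. We ask how often the clustering of $M$ fixed points can change as the width, common to all kernels, runs over $(0,\infty)$. On the line it changes at fewer than $M^2$ widths. In two or more dimensions we show: (1) there is a nonempty open set of equally weighted four-point data sets whose clustering changes infinitely often; (2) with probability tending to 1 as $M\to\infty$, the same happens, at small widths, for an iid sample from any density; (3) for each of these data sets, the convergence domains obtained by varying the width have infinite VC dimension; (4) specially built data sets have $2^{\Omega(M)}$ different clusterings with equal weights, and $M^{(1-o(1))M}$ with unequal weights. The results concern the exact limits of the iteration. We do not estimate how common the effect is at practical sample sizes.

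**Keywords:** mean-shift algorithm, kernel width, mode merges, scale-space clustering, saddle-node bifurcation, VC dimension

## 1 The mean shift clustering as a function of the width

The kernel width is the only parameter of mean-shift clustering, so it is common to try a range of widths and compare the results. One expects to see finitely many changes, as in a dendrogram. Our objective is to find out whether this is so.

Given points $\boldsymbol\mu_1,\dots,\boldsymbol\mu_M\in\mathbb R^D$, positive weights $\pi_m$ (whose normalisation is immaterial) and a width $\sigma$, the density and the mean-shift map are

$$p_\sigma(\mathbf x)\propto\sum_{m=1}^M\pi_m e^{-\|\mathbf x-\boldsymbol\mu_m\|^2/2\sigma^2},\qquad \mathbf f_\sigma(\mathbf x)=\sum_{m=1}^M p(m|\mathbf x)\boldsymbol\mu_m=\mathbf x+\sigma^2\nabla\log p_\sigma(\mathbf x),\tag{1}$$

where $p(m|\mathbf x)$ is the posterior probability of component $m$. Each step from a nonstationary point increases the density [3], and the iterates always converge [17]. The *clustering* at width $\sigma$ is the partition of the data points according to their limits. It *changes* at $\sigma$ if it is not constant on any neighbourhood of $\sigma$.

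The Jacobian $\mathbf J$ of $\mathbf f_\sigma$ is $\sigma^{-2}$ times the posterior covariance of the data [3]. A *nondegenerate mode* is a fixed point at which all eigenvalues of $\mathbf J$ are below 1. Its *domain* is the open set of points that converge to it. Because $\mathbf f_\sigma$ is a contraction near such a mode, we have the following stability property.

**(S)** *A compact subset of the domain has a neighbourhood which, under any sufficiently $C^1$-close map, converges to the continuation of the mode.*

We give a mode and its continuation the same name. Distances between maps are taken on a fixed closed ball containing the orbits under discussion in its interior.

Much is known about how the modes depend on $\sigma$. On the line their number cannot increase with $\sigma$ [12], while in the plane it can, even for three points [5]. Following the modes gives the mode tree [10] and scale-space clustering [6], although the resulting clusterings need not be nested [4]. Carreira-Perpiñán [3] showed that mean-shift converges sublinearly at the widths where modes merge. Separately, he observed numerically that domains can interleave in ever thinner stripes. Our question comes from putting these two observations together. For linkage clustering, counting the changes along a parameter is the basis of guarantees for tuning it [1], but we know of no such count for mean-shift. In dynamical systems, the passage of orbits through the bottleneck left by a vanished attractor is classical [11]. Thompson and Soliman [14] found that the outcome can be indeterminate in forced oscillators, and Breban, Nusse and Ott [2] gave the scaling law for attractors that vanish on a fractal basin boundary. We use that mechanism, and the main work is to show that mean-shift realises it.

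The paper is organised as follows. Section 2 bounds the number of changes on the line. Section 3 describes what becomes of a cluster when its mode vanishes. This is the mechanism of [2, 11, 14], proved with the error tolerance that we need later. Section 4 shows that four points can give infinitely many changes, and section 5 extends this to random samples. Section 6 shows that a single merge can label any number of points in all possible ways, which gives the results on VC dimension and on the number of clusterings.

## 2 Number of changes on the line

Here we show that the expected picture is correct for $D=1$.

**Theorem 1.** *Take $M\ge2$ distinct data points on the line, with any positive weights, and any $N$ starting points. The partition of the starting points by their limits changes at no more than $(N+1)(M-1)$ widths. In particular, the clustering changes at no more than $M^2-1$ widths.*

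*Proof.* Let $Z(\sigma)$ count the zeros of $p'_\sigma$ with multiplicity, and let $S(\sigma)\ge1$ count its sign changes. Up to a positive factor, $p'_\sigma$ is a sum of $M$ exponentials with linear coefficients, so $Z\le2M-1$. The number of zeros of a Gaussian convolution, with multiplicity, is at most the number of sign changes of the function convolved [7]. Thus $Z(\sigma')\le S(\sigma)$ for $\sigma'>\sigma$. A multiple zero forces $S(\sigma)\le Z(\sigma)-2$, so multiple zeros occur at no more than $M-1$ widths.

For a fixed starting point $y$, the equation $p'_\sigma(y)=0$ is an exponential sum in $\sigma^{-2}$ with at most $M$ terms. It holds either for all widths or for at most $M-1$ of them.

Between these finitely many exceptional widths, the stationary points are simple and lie in the convex hull of the data. They therefore form a fixed number of disjoint continuous curves, and each starting point lies always on the same curve or never on one. Since $f_\sigma$ is increasing, a nonstationary point converges to the nearest stationary point in the uphill direction. Hence the partition is constant. ∎

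## 3 Fate of a cluster at a mode merge

We say there is a *merge* at $(\mathbf x^*,\sigma_*)$ if $\mathbf x^*$ is a fixed point, the largest eigenvalue of $\mathbf J(\mathbf x^*)$ equals 1 and is simple, and its unit eigenvector $\mathbf e$ can be signed so that both

$$\begin{aligned}a&=\tfrac12\mathbf e^T\nabla^2\mathbf f[\mathbf e,\mathbf e]=\frac1{2\sigma_*^4}\sum_m p(m|\mathbf x^*)\big(\mathbf e^T(\boldsymbol\mu_m-\mathbf x^*)\big)^3,\\ b&=\mathbf e^T\partial_\sigma\mathbf f=\frac1{\sigma_*^3}\sum_m p(m|\mathbf x^*)\,\mathbf e^T(\boldsymbol\mu_m-\mathbf x^*)\,\|\boldsymbol\mu_m-\mathbf x^*\|^2\end{aligned}\tag{2}$$

are positive. This is the ordinary event in which a mode meets a saddle and both vanish as $\sigma$ increases. At the width $\sigma_*$ we define three notions.

- A point is *incoming* if its iterates tend to $\mathbf x^*$ without reaching it, and $(\mathbf x^{(\tau)}-\mathbf x^*)/\|\mathbf x^{(\tau)}-\mathbf x^*\|\to-\mathbf e$.
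- The *outgoing curve* $\Gamma$ is the set of points other than $\mathbf x^*$ that have a backward orbit tending to $\mathbf x^*$.
- The merge is *splitting* if $\Gamma$ meets the domains of at least two nondegenerate modes.

In the continuous-time version of mean-shift [3, appendix A], $\Gamma$ is a single trajectory and cannot split. For the actual algorithm it is a one-parameter family of orbits, whose fates may differ.

**Theorem 2.** *Let $\mathbf x$ be incoming at a merge, and let $\mathbf z$ be a nondegenerate mode.*

1. *If $\Gamma$ lies in the domain of $\mathbf z$, then $\mathbf x$ converges to $\mathbf z$ for all $\sigma$ slightly larger than $\sigma_*$.*
2. *If $\Gamma$ meets the domain of $\mathbf z$, then $\mathbf x$ converges to $\mathbf z$ for all $\sigma$ in a sequence of disjoint intervals $I_n$, of length at least a constant times $n^{-3}$, located at*
$$\sigma-\sigma_*=(1+o(1))\frac{\pi^2}{ab\,n^2}.$$

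*Thus at a splitting merge every incoming point changes its mode infinitely often. Each mode involved receives it for a fraction of the widths in $(\sigma_*,\sigma_*+\delta)$ that stays bounded below as $\delta\to0$.*

The idea is to measure the time spent in the bottleneck by a real number, whose fractional part selects an orbit of $\Gamma$.

**Coordinates.** Put $\delta=\sigma-\sigma_*\ge0$. A smooth map whose linearisation at a fixed point has spectral radius 1 has a locally invariant centre manifold of any given finite smoothness [8, theorem 2.1]. Apply this to $(\mathbf x,\delta)\mapsto(\mathbf f_\sigma(\mathbf x),\delta)$. The manifold is a graph $\mathbf x^*+u\mathbf e+\mathbf h(u,\delta)$ with $\mathbf h\perp\mathbf e$ and $\mathbf h=O(u^2+\delta)$. Write nearby points as $\mathbf x^*+u\mathbf e+\mathbf h(u,\delta)+\mathbf v$ with $\mathbf v\perp\mathbf e$. Since $\mathbf J$ is symmetric, one step takes the form

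$$u_+=g(u)+O\big(\|\mathbf v\|(|u|+\|\mathbf v\|+\delta)\big),\qquad\|\mathbf v_+\|\le\lambda\|\mathbf v\|,\qquad\lambda<1,\tag{3}$$

where the step length $s(u)=g(u)-u$ satisfies

$$s(u)=(au^2+b\delta)\big(1+O(|u|+\delta)\big),\qquad s'(u)=O(|u|+\delta).\tag{4}$$

Fix a small $r>0$. At $\delta=0$, eq. (3) shows that a backward orbit staying near $\mathbf x^*$ has $\mathbf v=\mathbf 0$. Hence $\Gamma$ consists of the *local arc* $\{0<u\le2r,\ \mathbf v=\mathbf 0\}$ and its forward images.

**The clock.** For $0<\delta\le r^2$, define $T$ on $[-2r,2r]$ by letting it decrease linearly from $0$ to $-1$ on $[r,g(r)]$ and requiring $T(g(u))=T(u)-1$. It is decreasing and piecewise $C^1$ in $u$, and jointly continuous in $(u,\delta)$. Appendix A proves the following, with constants independent of $\delta$.

**Lemma 1.**

1. *$|T'(u)|\,s(u)$ lies between two positive constants.*
2. *$T(u)\sqrt{ab\delta}\to\pi$ as $\delta\to0$, uniformly on compact subsets of $[-r,0)$.*
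3. *Let $\kappa$ be small, and suppose that a starting point and a map $\tilde{\mathbf f}$ satisfy*
$$|u_0|\le r,\qquad\|\mathbf v_0\|\le\kappa\sqrt{s(u_0)},\qquad\|\tilde{\mathbf f}-\mathbf f_{\sigma_*+\delta}\|_{C^1}\le\kappa\delta^{3/2}.\tag{5}$$
*Then the iterates under $\tilde{\mathbf f}$ satisfy $T(u_n)=T(u_0)-n+O(\kappa)$ and $\mathbf v_n=O(\kappa)$ for $0\le n\le T(u_0)+2$.*

Suppose $\Gamma$ meets the domain of $\mathbf z$. Then that domain contains a point of the local arc with $u=r+\phi s(r)$ for some $\phi\in(0,1)$. Let $V$ be the neighbourhood of this point given by (S). Lemma 1(3) yields a rule, valid for a sufficiently small fixed $\kappa$ and all small $\delta$.

**(L)** *If (5) holds and $|T(u_0)+\phi-n|\le\kappa$ for an integer $n$, then the $n$th iterate under $\tilde{\mathbf f}$ lies in $V$, and the orbit converges to $\mathbf z$.*

*Proof of theorem 2.* As $\mathbf x$ is incoming, some iterate $\mathbf f_{\sigma_*}^k(\mathbf x)$ has $-r<u<0$ and $\|\mathbf v\|<\kappa\sqrt{s(u)}$. By continuity, so does $\mathbf f^k_{\sigma_*+\delta}(\mathbf x)$ for small $\delta$. Its clock value $\Theta(\delta)$ is continuous and asymptotic to $\pi/\sqrt{ab\delta}$. For every large $n$ we can therefore solve $\Theta(\delta_n)=n-\phi$, and $\delta_n\sim\pi^2/(abn^2)$.

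Now let $|\delta-\delta_n|\le c\,\delta_n^{3/2}$ with $c$ small. Use the coordinates and clock of $\delta_n$, and take $\tilde{\mathbf f}=\mathbf f_{\sigma_*+\delta}$. The $k$th iterate moves by $O(\delta_n^{3/2})$ in a region where $T'$ is bounded, so (L) applies. This gives the interval $I_n$.

Because the density increases strictly along $\Gamma$, we may choose $V$ so small that $\inf_V p_\sigma\circ\mathbf f_\sigma>\sup_V p_\sigma$ for $\sigma$ near $\sigma_*$. No orbit then visits $V$ twice. For $\sigma\in I_n$ the visit occurs at step $k+n$, so the intervals are disjoint. Summing their lengths gives the statement about fractions.

For part 1, apply (S) to the whole compact arc $r\le u\le g^2(r)$. Then use lemma 1(3) with an integer $n$ such that $\Theta(\delta)-n\in[-\frac32,-\frac12]$. ∎

We also need merges to be stable. Appendix B proves the following.

**Lemma 2.** *Let $\mathbf f$ and $\mathbf f_k$ be mean-shift maps at merge widths, with merge points $\mathbf x_k^*\to\mathbf x^*$, and suppose $\mathbf f_k\to\mathbf f$ in $C^3$ near $\mathbf x^*$.*

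1. *Every point $\mathbf q$ of the local arc close enough to $\mathbf x^*$ is a limit of points of $\Gamma_k$ having backward orbits within distance $2\|\mathbf q-\mathbf x^*\|$ of $\mathbf x_k^*$.*
2. *There are $r_0,\kappa_0>0$ such that, for large $k$, all points $\mathbf x_k^*+u\mathbf e_k+\mathbf w$ with $\mathbf w\perp\mathbf e_k$, $-r_0\le u<0$ and $\|\mathbf w\|\le\kappa_0|u|$ are incoming for $\mathbf f_k$.*

The system $\mathbf f_\sigma(\mathbf x)=\mathbf x$, $\lambda_{\max}(\mathbf J)=1$ has a nonsingular Jacobian in $(\mathbf x,\sigma)$ at a merge, because $ab\ne0$. So a merge survives any perturbation that is $C^3$-small in $(\mathbf x,\sigma)$. By lemma 2, (S) and the continuity of finitely many iterates, *a splitting merge remains splitting, and points near an incoming point remain incoming.*

Just below $\sigma_*$ the vanishing mode lies at $\mathbf x^*-\sqrt{b(\sigma_*-\sigma)/a}\,\mathbf e+O(\sigma_*-\sigma)$, which is incoming by lemma 2(2). Suppose one builds a mode tree by restarting mean-shift from the modes found at the previous width [4]. At a splitting merge, the parent of this mode is then not determined, however finely the widths are spaced.

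## 4 A splitting merge with four points

Here we show that splitting occurs for the standard algorithm, with equal weights.

**Theorem 3.** *For every $D\ge2$ there is a nonempty open set of equally weighted data sets $(\boldsymbol\mu_1,\dots,\boldsymbol\mu_4)$ in $\mathbb R^D$ having a splitting merge at which $\boldsymbol\mu_1$ is incoming, while $\boldsymbol\mu_2$ and $\boldsymbol\mu_3$ lie in two different domains met by $\Gamma$. As $\sigma\downarrow\sigma_*$, the point $\boldsymbol\mu_1$ passes infinitely often between the cluster of $\boldsymbol\mu_2$ and that of $\boldsymbol\mu_3$.*

One planar example suffices: embedding it in $\mathbb R^D$ only adds zero eigenvalues to $\mathbf J$, and section 3 gives openness. We start from an isosceles triangle in which $\Gamma$ runs along the axis of symmetry into a saddle. A distant fourth point pulls $\Gamma$ to one side, and a small shift of the apex pulls it back. We show that the two effects cannot cancel along the whole curve, so that they can be balanced to leave parts of $\Gamma$ on either side. The first-order calculation is Melnikov's method [9]. Excluding cancellation by means of an entire function is an idea of Ushiki [15].

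**The triangle.** Let $\alpha^2=\frac92$ and $\beta^2=4\log2-\frac32$, and take

$$\boldsymbol\mu_1=(0,0),\qquad\boldsymbol\mu_2=(\alpha,\beta),\qquad\boldsymbol\mu_3=(\alpha,-\beta),\qquad\sigma=1.$$

The only numerical fact we need is $0.6875<\log2<0.7$, which gives $1.25<\beta^2<1.3$. Write $\mathbf x=(\alpha\xi,y)$ and $t=\frac12e^{(9\xi-3)/2}$. The map (1) becomes

$$\xi_+=\frac{t\cosh\beta y}{1+t\cosh\beta y},\qquad y_+=\beta\,\xi_+\tanh\beta y.\tag{6}$$

On the axis $y=0$ it is the increasing function $G(\xi)=t/(1+t)$, and its derivative across the axis is $\Lambda(\xi)=\beta^2G(\xi)$.

The fixed points on the axis are the zeros of

$$\Phi(\xi)=\log\frac{2\xi}{1-\xi}-\frac{9\xi-3}2,$$

and $G(\xi)>\xi$ wherever $\Phi<0$. The only critical points of $\Phi$ are a local maximum $\Phi(\frac13)=0$ and a local minimum at $\frac23$. So there is exactly one further zero $\bar\xi$, and it attracts $(\frac13,\infty)$ with $G'(\bar\xi)<1$. Since $\Phi(\frac45)=3\log2-2.1<0$, we have $\bar\xi>\frac45$. Therefore

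$$\Lambda(\tfrac13)<\tfrac12,\qquad\Lambda(\bar\xi)>1.$$

At $\xi=\frac13$ there is a merge, for which eq. (2) gives $a=\alpha/6$ and $b=\frac89\alpha\log2$. The point $\boldsymbol\mu_1$ is incoming, and $\Gamma$ is the segment $\frac13<\xi<\bar\xi$, which ends at a saddle.

A fixed point with $\eta=\beta y>0$ satisfies $\beta^2\xi=\eta\coth\eta$ and $\Phi(\xi)=\log\cosh\eta$. The first equation makes $\eta$ an increasing function of $\xi\in(\beta^{-2},1)$. Moreover $\log\cosh\eta$ is concave in $\xi$, because

$$\frac{d(\eta\coth\eta)}{d(\log\cosh\eta)}=\sum_{k\ge0}\frac{2\tanh^{2k}\eta}{(2k+1)(2k+3)}$$

increases with $\eta$. As $\frac12<\beta^{-2}<\bar\xi$, the function $\Phi-\log\cosh\eta$ is convex in $\xi$, negative at $\beta^{-2}$, and tends to $+\infty$ at 1. It has exactly one zero, which is simple.

Hence there are exactly two stationary points $\mathbf z_\pm$ off the axis, both with nonsingular Hessian. Neither stationary point on the axis is a local maximum, so $\mathbf z_\pm$ are the global maxima and are nondegenerate modes.

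The quadrants $\{\xi>\frac13,\ \pm y>0\}$ are invariant under (6). An orbit in one of them cannot converge to the merge point, since $\xi_+\ge G(\xi)$. Nor can it converge to the saddle, near which $|y|$ grows. So each quadrant lies in the domain of the corresponding $\mathbf z_\pm$. In particular, $\boldsymbol\mu_2$ converges to $\mathbf z_+$ and $\boldsymbol\mu_3$ to $\mathbf z_-$.

**The fourth point.** Add $\boldsymbol\mu_4=(\alpha/2,R)$ and move $\boldsymbol\mu_1$ to $(0,\gamma\epsilon)$. Here $\epsilon=\sqrt2\,e^{3/16}Re^{-R^2/2}$, and the constant $\gamma$ will be chosen below.

On bounded sets, and for $\sigma$ near 1, this changes the map by $O(e^{-R^2/4})$ in $C^3$. The merge therefore persists at a width $\sigma_*=1+O(e^{-R^2/4})$, and $e^{-R^2/2\sigma_*^2}\sim e^{-R^2/2}$. On the axis, the four posterior probabilities are asymptotically proportional to $1$, $t/2$, $t/2$ and $\epsilon\sqrt t/R$, the middle two being exactly equal. Thus at the width $\sigma_*$, as $R\to\infty$,

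$$\begin{aligned}\xi_+&=G(\xi)+O(|y|)+o(1),\\ y_+&=\big(\Lambda(\xi)+O(|y|)+o(1)\big)y+\epsilon\big(\psi(\xi)+o(1)\big),\qquad\psi=\frac{\gamma+\sqrt t}{1+t},\end{aligned}\tag{7}$$

uniformly on bounded sets. A curve $y=\epsilon H(\xi)$ is invariant to first order if

$$H(G(\xi))=\Lambda(\xi)H(\xi)+\psi(\xi).\tag{8}$$

With $\xi_n=G^n(\xi)$, two solutions are

$$H^u(\xi)=\sum_{n\ge1}\psi(\xi_{-n})\prod_{j=1}^{n-1}\Lambda(\xi_{-j}),\qquad H^s(\xi)=-\sum_{n\ge0}\frac{\psi(\xi_n)}{\prod_{j=0}^n\Lambda(\xi_j)}.\tag{9}$$

The first converges on $(\frac13,\bar\xi)$ because $\Lambda(\frac13)<1$. The second converges uniformly in a complex neighbourhood of each point of $(\frac13,\infty)$ because $\Lambda(\bar\xi)>1$, so it is analytic there.

**The two solutions differ for every $\gamma$.** Let $U$ be the union of the open upper and lower half-planes and the interval $(\frac13,\bar\xi)$. The principal branch

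$$G^{-1}(\xi)=\frac13+\frac29\log\frac{2\xi}{1-\xi}$$

maps $U$ into $U\cap\{|\operatorname{Im}\xi|<2\pi/9\}$, where $\Lambda$ and $\psi$ have no poles. Its iterates form a normal family by Montel's theorem, and they tend to $\frac13$ on the interval. So they tend to $\frac13$ locally uniformly on $U$, and $H^u$ is holomorphic on $U$.

Suppose $H^u=H^s$ on $(\frac13,\bar\xi)$. Together they define a holomorphic function $H$ on the slit plane $\mathbb C\setminus(-\infty,\frac13]$. For large $\operatorname{Re}\xi$ the value $G(\xi)$ is near 1, and (8) gives $H=(H\circ G-\psi)/\Lambda$. The right-hand side depends only on $\sqrt t=2^{-1/2}e^{(9\xi-3)/4}$, so it has period $8\pi i/9$. The slit plane and its translate by this period cover $\mathbb C$ and have connected intersection. Therefore $H$ extends to a periodic entire function.

Eq. (8) now holds wherever $G$ is finite. Near a pole of $G$ its right-hand side is meromorphic, so $H$ has at most a pole at infinity and is a polynomial. Being periodic, it is constant. But then (8) reads $H(1+t)=\beta^2Ht+\gamma+\sqrt t$ for all $t>0$, which is impossible.

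**Choice of $\gamma$.** The difference $\Delta=H^u-H^s$ has the form $\gamma\Delta_0+\Delta_1$, and $\Delta_0>0$ by (9). We have just shown that $\Delta_1/\Delta_0$ is not constant. So we can fix $\gamma$ such that $\Delta$ takes both signs. Now $\Delta\circ G=\Lambda\Delta$ with $\Lambda(\bar\xi)>1$, while $H^s$ is bounded near $\bar\xi$. It follows that *$H^u$ is unbounded both above and below as $\xi\uparrow\bar\xi$.*

**Return to the exact map.** Fix $\xi\in(\frac13,\bar\xi)$ and a large $n$. By lemma 2(1), the axis point $\xi_{-n}$ is a limit, as $R\to\infty$, of points of the perturbed outgoing curve whose backward orbits stay near the merge. There (7) gives $|y_+|\le\frac12|y|+C\epsilon$, so these points have $|y|\le2C\epsilon$, with $C$ independent of $n$. Apply (7) $n$ times. If first $n$ and then $R$ is large, we obtain a point of the outgoing curve whose first coordinate is arbitrarily close to $\xi$, and for which $|y/\epsilon-H^u(\xi)|\le1$.

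Next choose a compact interval $I\subset(\frac13,1)$ around $\bar\xi$ on which $\Lambda>1$ and which $G$ maps into its interior. By (7) there are $c,y_0,K>0$ such that, for large $R$,

$$\xi\in I,\quad K\epsilon\le\pm y\le y_0\quad\Longrightarrow\quad\xi_+\in I,\quad(1+c)|y|\le\pm y_+\le2|y|.$$

Such a point eventually enters the compact set $\{\xi\in I,\ y_0\le\pm y\le2y_0\}$. This set lies in one of the two quadrants, so by (S) the point converges to $\mathbf z_\pm$.

The interior of $I$ contains a point where $H^u>K+1$ and another where $H^u<-K-1$. Hence, for large $R$, the outgoing curve meets both domains. By the stability results of section 3, $\boldsymbol\mu_1$ is still incoming and $\boldsymbol\mu_2,\boldsymbol\mu_3$ still converge to $\mathbf z_+,\mathbf z_-$. Theorem 2 completes the proof of theorem 3. ∎

## 5 Splitting merges in random samples

Mean-shift is unaffected by translating the data, or by rescaling the data and the width together. A large sample should therefore contain a small, nearly isolated copy of our example.

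**Theorem 4.** *Let $D\ge2$, and draw $M$ equally weighted points independently from any probability density $\varrho$ on $\mathbb R^D$. With probability tending to 1 as $M\to\infty$, there is a splitting merge, at a width of order $M^{-1/D}$, at which three of the points behave as in theorem 3. In particular, the clustering changes infinitely often.*

*Proof.* Scale an example from theorem 3 so that $\sigma_*=1$. Consider a fixed ball and widths $\sigma\in[\frac12,\frac32]$. An additional data point $\mathbf y$ adds terms of $C^3$ norm $O(e^{-\|\mathbf y\|^2/8})$ to the numerator and denominator of $\mathbf f_\sigma$. By section 3 there is thus an $\eta>0$ such that the conclusion holds whenever four data points are within $\eta$ of the example and the others satisfy $\sum e^{-\|\mathbf y\|^2/8}<2\eta$.

Choose $\varrho_0>0$ such that $\{\varrho_0\le\varrho\le2\varrho_0\}$ has positive measure, and consider a homogeneous Poisson process with intensity in this range. Take a ball so large that, by Markov's inequality, the sum over the points outside it is below $\eta$ with probability at least $\frac12$. Independently, and with probability bounded below, the ball contains exactly four points, correctly placed. So both events occur with probability at least some $c>0$.

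Fix $n$ distinct Lebesgue points of $\varrho$ at which $\varrho_0\le\varrho\le2\varrho_0$, and magnify the sample about each by $M^{1/D}$. In balls of any fixed radius $\rho$, the $n$ magnified samples converge in total variation to independent Poisson processes of the kind just considered. Approximate identities with an integrable, radially decreasing majorant converge at Lebesgue points [13, chapter I]. Hence, at each site, the expected contribution to the sum from outside the ball has a limit of at most

$$\omega(\rho)=2\varrho_0\int_{\|\mathbf y\|>\rho}e^{-\|\mathbf y\|^2/8}\,d\mathbf y.$$

For large $\rho$, the limit inferior of the probability of success is therefore at least $1-(1-c)^n-n\,\omega(\rho)/\eta$. Let $\rho\to\infty$ and then $n\to\infty$. ∎

## 6 Number of different clusterings

So far only two partitions need alternate. Here we show that points placed inside the bottleneck can be steered independently of each other by the single parameter $\sigma$. The argument resembles the usual proof that the signs of $\sin\omega x$ have infinite VC dimension [16].

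**Theorem 5.** *Suppose the outgoing curve of a merge meets the domains of $L$ nondegenerate modes. For every $N$ there are starting points $\mathbf y_1,\dots,\mathbf y_N$ such that each of the $L^N$ assignments of these points to those modes occurs at some width. In particular, for any data set with a splitting merge, the family of domains over all widths has infinite VC dimension.*

*Proof.* Let $\phi_1,\dots,\phi_L$ and a common $\kappa$ be as in (L). On $|u|\le\sqrt\delta$, lemma 1(1) shows that $|T'|$ is comparable to $1/\delta$. So there are constants $0<c_1<c_2$ with the following property. Every subinterval of $[-\sqrt\delta,\sqrt\delta]$ of length $c_2\delta$ contains, for each $l$, an interval of length $c_1\delta$ on which $T+\phi_l$ is within $\kappa$ of an integer.

List the assignments as $j=1,\dots,L^N$, and put $\delta_j=\epsilon(c_1/c_2)^{j-1}$. Take $\epsilon$ so small that $c_2\epsilon\le\sqrt{\delta_j}$ for all $j$. For each $i$, start from the interval $[0,c_2\epsilon]$. At stage $j$, use the clock of $\delta_j$ to pass to a subinterval of length $c_1\delta_j$ corresponding to the mode that assignment $j$ prescribes for point $i$. This can be repeated because $c_1\delta_j=c_2\delta_{j+1}$.

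Choose distinct $u_i>0$ in the final intervals and set $\mathbf y_i=\mathbf x^*+u_i\mathbf e$. At $\delta_j$ this point has $\mathbf v=-\mathbf h(u_i,\delta_j)=O(\delta_j)$, so (5) holds for small $\epsilon$. Rule (L) gives the required limits. ∎

For fixed $N$, the points lie within $O(\epsilon)$ of $\mathbf x^*$, while (L) tolerates errors of order $\epsilon^{3/2}$ in the map. This margin lets us include them in the data.

**Theorem 6.** *In the plane, and hence in every dimension $D\ge2$:*

1. *There is a constant $M_0$ such that, for every $M$, some set of $M$ distinct, equally weighted points has at least $2^{\lfloor M/M_0\rfloor}$ different clusterings.*
2. *With unequal weights allowed, the largest number of different clusterings of $M$ points is $M^{(1-o(1))M}$.*

*Proof.* For each $L\ge2$ we first construct $L+3$ points with rational weights, having a merge located at a data point, whose outgoing curve meets $L$ domains.

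Begin with $(-1,0)$, $(0,0)$ and $(2,0)$, with weights $2e^{1/2}$, $3$ and $e^2$, at $\sigma=1$. The posterior probabilities at the origin are $\frac13,\frac12,\frac16$. The abscissa then has mean 0, variance 1 and third moment 1, so the origin is a merge with $a=\frac12$ and $b=1$.

Let $g$ be the map on the axis. Take a small $\theta>0$ and numbers $\theta<\theta_1<\dots<\theta_L<g(\theta)$. Each point $(\theta_l,0)$ lies on $\Gamma$, and its preimages on the axis lie in $(0,\theta)$. Let $\mathbf n_l$ be a unit vector with first coordinate $\theta_l-\theta$, and put

$$k_l=\tfrac12(\theta_l^2-\theta^2),\qquad A_l(\mathbf x)=\mathbf n_l^T\mathbf x-k_l.$$

On the axis, $A_l(u,0)=\frac12(u-\theta)^2-\frac12(u-\theta_l)^2$. So all the $A_l$ are negative for $u\le\theta$, whereas at $(\theta_l,0)$ the function $A_l$ is positive and strictly the largest.

Add the points $R\mathbf n_l$ with weights $e^{R^2/2-Rk_l}$. After cancelling the common factor $e^{-\|\mathbf x\|^2/2}$, their terms in (1) are $e^{RA_l(\mathbf x)}$. As $R\to\infty$:

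- On compact subsets of $\{A_l<0\text{ for all }l\}$, the map converges in $C^3$ to the three-point map.
- On a fixed neighbourhood of $(\theta_l,0)$, the map equals $R\mathbf n_l+o(1)$.
- On the unit ball about $R\mathbf n_l$, the term of that point exceeds all others by a factor $e^{cR^2}$. The map is a contraction of this ball, which therefore lies in the domain of a nondegenerate mode $\mathbf z_l$.

We must keep the merge at the origin. With $\omega_m=\pi_me^{-\|\boldsymbol\mu_m\|^2/2}$, this requires

$$\sum_m\omega_m\boldsymbol\mu_m=\mathbf 0,\qquad\det\sum_m\omega_m(\boldsymbol\mu_m\boldsymbol\mu_m^T-\mathbf I)=0.\tag{10}$$

At the three-point configuration, differentiate these three equations with respect to the abscissae of the two outer points and the ordinate of one of them. Up to scaling of rows and columns, the columns are $(0,0,-2)$, $(-3,0,-2)$ and $(0,1,0)$, which are independent. By the implicit function theorem, we may round all weights to rationals with relative error $o(1)$ and restore (10) by moving the two outer points by $o(1)$. Eq. (2) gives $a\to\frac12$ and $b\to1$, so the origin is a merge. By lemma 2(1) and the three limits above, its outgoing curve meets the domains of all the $\mathbf z_l$ for large $R$. Fix such an $R$.

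The data point $R\mathbf n_l$ converges to $\mathbf z_l$. Hence different assignments of further data points to these modes give different clusterings.

For part 2, add the points $\mathbf y_i$ of theorem 5 to the data, with weights so small that all $L^N$ assignments persist. This gives $L^{M-L-3}$ clusterings, which is $M^{(1-o(1))M}$ for $L=\lfloor M/\log M\rfloor$. Conversely, $M$ points have at most $M^M$ partitions.

For part 1, take $L=2$ and represent the rational weights by $W$ equally weighted points, with repetitions. Repeat each of these $2N$ times, which leaves the map unchanged. Replace $2N$ of the copies of the origin by $\pm\mathbf y_1,\dots,\pm\mathbf y_N$. The first-order changes cancel in pairs, so the map changes by $O(\epsilon^2)$ in $C^1$. For small $\epsilon$ this is less than every $\kappa\delta_j^{3/2}$, and (L) still gives all $2^N$ assignments. Only finitely many orbits are involved, so by (S) we may separate the coincident points slightly and add fewer than $2W$ very distant ones. The claim follows with $M_0=2W$. ∎

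Taking $L=N$ in the last step gives an equally weighted data set in which $N$ of the points are partitioned in every possible way as the width varies.

## 7 Conclusion

On the line, the Gaussian mean-shift clustering changes at fewer than $M^2$ widths. In two or more dimensions it can change infinitely often with only four points, and it does so with high probability for large random samples. The cause is that the algorithm takes discrete steps, so the orbits leaving a merge need not share a destination. For a data set with a splitting merge, infinite VC dimension also rules out distribution-free uniform convergence bounds [16] for choosing the width from labelled test points.

Our constructions are not quantitative. We give no lower bound on the size of the open set in theorem 3, and we expect it to be very thin. Theorem 4 concerns widths much smaller than those used for density estimation, and the constant $M_0$ of our construction is very large. We also ignore stopping rules, which may halt an orbit inside the bottleneck. We do not know whether three points can give infinitely many changes, or whether equal weights allow more than exponentially many clusterings.

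## A Passage through the bottleneck

Here we prove lemma 1. The constants are independent of $\delta$, $\kappa$ and sufficiently small $r$.

*Part 1.* On $[r,g(r)]$ we have $|T'|s=1+O(r)$ by (4). In general,

$$T'(u)=T'(g(u))\,g'(u),\qquad s(g(u))=g'(\zeta)\,s(u)\quad\text{for some }\zeta\in(u,g(u)).$$

So $\log(|T'|s)$ changes by $O(s(u))$ in one step. The step lengths along an orbit in $[-2r,2r]$ sum to at most $4r$, which proves the claim. In particular $T(-r)=O(\delta^{-1/2})$.

*Part 2.* Up to an error of 1, $T(u)$ counts the steps of $g$ from $u$ to $r$. For a fixed small $\rho>0$, the number of steps outside $[-\rho,\rho]$ is bounded as $\delta\to0$. By (4), each step inside contributes $1+O(\rho)$ to

$$\int_{-\rho}^{\rho}\frac{du}{au^2+b\delta}\sim\frac{\pi}{\sqrt{ab\delta}}.$$

Let $\delta\to0$ and then $\rho\to0$.

*Part 3.* Put $s_n=s(u_n)$ and $\rho_n=\|\mathbf v_n\|/\sqrt{s_n}$. Assume inductively that $|u_n|\le\frac32r$ and $\rho_n\le1$. Since $s_n$ is comparable to $u_n^2+\delta$, eqs. (3) and (5) give

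$$|u_{n+1}-g(u_n)|\le C(\rho_n+\kappa\sqrt\delta)\,s_n,\qquad\|\mathbf v_{n+1}\|\le\lambda\|\mathbf v_n\|+C\kappa\delta^{3/2}.$$

Thus $u_n$, $g(u_n)$ and $u_{n+1}$ lie in an interval of length $O(s_n)$, on which $s=(1+O(r))s_n$. With $\lambda'=(1+\lambda)/2$ and $r$ small, we obtain

$$\rho_{n+1}\le\lambda'\rho_n+C\kappa\delta,\qquad|T(u_{n+1})-T(u_n)+1|\le C(\rho_n+\kappa\sqrt\delta),$$

using part 1 for the second inequality. The first gives $\rho_n\le\kappa(\lambda')^n+C\kappa\delta$. Summing the second over $O(\delta^{-1/2})$ steps gives a total error of $O(\kappa)$.

For small $\kappa$ it follows that $\rho_{n+1}\le1$ and $-3\le T(u_{n+1})\le T(-r)+1$, as long as $n+1\le T(u_0)+2$. Steps have length $O(r^2)$, so $|u_{n+1}|\le\frac32r$. This closes the induction. ∎

## B Stability of a merge

Here we prove lemma 2. Write points as $\mathbf x_k^*+u\mathbf e_k+\mathbf w$ with $\mathbf w\perp\mathbf e_k$. Taylor's theorem gives, uniformly for large $k$,

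$$u_+=u+a_ku^2+O\big(|u|\|\mathbf w\|+\|\mathbf w\|^2+|u|^3\big),\qquad\|\mathbf w_+\|\le\lambda\|\mathbf w\|+O\big(u^2+\|\mathbf w\|^2\big),$$

where $a_k\to a$ and $\lambda<1$. Choose $\kappa_0$ small, and then $r_0$ small. In the double cone $0<|u|\le r_0$, $\|\mathbf w\|\le\kappa_0|u|$ we then have

$$\tfrac12au^2\le u_+-u\le2au^2,\qquad\frac{\|\mathbf w_+\|}{|u_+|}\le\lambda'\frac{\|\mathbf w\|}{|u|}+C|u|\le\kappa_0.$$

The half with $u<0$ is invariant. Along its orbits $u\uparrow0$ and $\|\mathbf w\|/|u|\to0$, which proves part 2.

For part 1, let $\mathbf q$ have the small coordinate $u=\theta>0$. A short initial arc of $\Gamma_k$ lies in the half with $u>0$ and contains a backward orbit of each of its points. Its successive images are connected, accumulate at $\mathbf x_k^*$, and remain in the cone up to the first image that reaches $u\ge\theta$. That image contains a point $\mathbf q_k$ with $u=\theta$ and a backward orbit in the part of the cone where $u\le\theta$.

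By a diagonal argument, any limit point of the $\mathbf q_k$ has a backward orbit under $\mathbf f$ that stays near $\mathbf x^*$. By (3) it lies on the centre manifold, and since it has $u=\theta$ it equals $\mathbf q$. ∎
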